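# The Online Stochastic Generalized Assignment Problem with Many Small Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online stochastic generalized assignment when an item may be as large as a bin. Items are independent, with known and not necessarily identical distributions. Bins come in classes, and the value and size of an item are the same in all bins of a class. Sizes are at most 1, every bin has capacity at least 1, and every class has *total* capacity at least $k$.

If sizes are seen on arrival, we give a $1-O(1/\sqrt k)$-competitive algorithm for a non-adaptive adversarial order. This rate is optimal. Alaei, Hajiaghayi and Liaghat obtained it assuming that every single bin has capacity $k$.

If sizes are revealed only after placement, their precision matters. Suppose that they have a common denominator of at most $D$, the order is known, and the bins of a class have equal capacities. Against a prophet who knows the item types but not the sizes, the optimal worst-case loss is then $\min\{1,\sqrt{D/k}\}$, up to a factor $O(\log^{5/2}k)$. For unrestricted hidden sizes, large individual bins are necessary.

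## 1 Introduction

In the generalized assignment problem (GAP), items are packed into capacitated bins so as to maximize total value, and both value and size may depend on the bin. Alaei, Hajiaghayi and Liaghat [2] gave a $(1-1/\sqrt k)$-competitive algorithm for the online stochastic version, assuming that every bin can hold $k$ copies of the largest item.

Many systems are large in a different way. A cluster has thousands of similar machines, yet one job may fill a machine. We ask whether this kind of scale also allows an online algorithm to approach the offline optimum.

**Definition 1 (Online Stochastic GAP with Bin Classes).** *The bins are partitioned into classes. Items arrive one at a time, with independent types drawn from known distributions. For each class, a type specifies a value and a size distribution on $[0,1]$. On seeing the type, the algorithm irrevocably places the item in a specific bin or discards it. Every bin has capacity at least 1, and the capacities in each class sum to at least $k$. Sizes are called* visible *if the type determines them, and* hidden *if they are learned only after placement.*

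The setting of [2] is the case of one bin per class. At the other extreme, a class consists of $k$ bins of capacity 1. Such a class cannot be treated as one large bin. If all sizes slightly exceed $1/2$, almost half of its volume is unusable. In general, a near-optimal algorithm must find the right combinations of items for almost every bin, without knowing which items will come.

For unit sizes the problem is the $k$-unit prophet inequality, whose optimal ratio is $1-\Theta(1/\sqrt k)$ [11,1,12]. For items as large as a bin, the guarantees we know of are constants [8,7,12]. The best is $1/(3+e^{-2})\approx0.319$, due to Jiang, Ma and Zhang [12], and it does not improve with the number of bins. Hidden sizes were studied by Dean, Goemans and Vondrák [6], and Yoshinaga and Kawase [18] give constant online guarantees for large hidden items.

Replication is known to help in two related settings. Alon et al. [3] obtain $1-O(\sqrt{\log k/k})$ for $k$-fold unions of matroids, but a knapsack is not a matroid. Rhee and Talagrand [16] give asymptotically optimal online bin packing for i.i.d. sizes, where there are no values and no choice of class.

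### 1.1 Our Contribution

An algorithm has *loss* $\varepsilon$ if its expected value is at least $1-\varepsilon$ times the benchmark. With visible sizes the benchmark is the expected offline optimum, and only the total capacity of a class matters.

**Theorem** (Theorem 4 and Proposition 2). *For visible sizes and a non-adaptive adversarial order, there is a randomized algorithm with loss $O(1/\sqrt k)$ that runs in expected polynomial time. The capacities within a class may differ. No algorithm has worst-case loss $o(1/\sqrt k)$.*

With hidden sizes the benchmark is a prophet who knows all types in advance, but handles the items in their arrival order and learns each size only after placement.

**Theorem** (Theorems 5 and 6, Corollary 1). *Let $k\ge2$, and let the sizes be hidden with a common denominator of at most $D$. Assume that the order is known and that the bins of each class have equal capacities. The optimal worst-case loss is $O(\sqrt{D/k}\,\log^{5/2}k)$ and $\Omega(\min\{1,\sqrt{D/k}\})$. If bin capacities are bounded by a constant, the upper bound holds without the logarithmic factor.*

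The assumptions on precision and on order are both needed. For unrestricted hidden sizes and bins of capacity at least $c$, where $c\le k$, the optimal loss is $\Theta(1/c+1/\sqrt k)$. If the order is unknown, a constant loss is unavoidable already for $D=3$. We have not optimized constants, and we do not know whether the logarithmic factor is needed.

Like [2], we solve a linear program, route each item at random, and let a magician decide whether to accept it. Our magicians have one wand for each bin of a class.

For visible sizes, the magician divides the bins into slots in advance. It also keeps an imaginary outcome for every item, and real outcomes replace imaginary ones by Metropolis steps. Matching items to slots is an idea from stochastic bin packing [16], and our rounding adapts those of Karmarkar and Karp [13] and Shmoys and Tardos [17]. Replacing a simulated state while preserving its law is the simulate-then-replace method of Aminian, Niazadeh and Nuti [4]. We use it with a weight proportional to the remaining room.

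For hidden sizes, the magician keeps the joint distribution of the bin states in an explicit form at all times. The form resembles the steady state of a closed queueing network [10], which Banerjee, Freund and Lykouris [5] used to prove approximation guarantees. Here it must follow an arbitrary time-varying plan while only one bin changes per step. This costs many partly used bins, so a second argument recovers nearly all of their volume.

## 2 Preliminaries

**Model.** Item $i\in[n]$ has type $t$ with probability $p_{it}$, and there are finitely many types. In class $j$ it has a value $v_{itj}\ge0$, a size $S_{itj}$, and a known *reservation* $u_{itj}$, with $0\le S_{itj}\le u_{itj}\le1$. It may be placed only in a bin with at least $u_{itj}$ free capacity. Given the types, the sizes of different items are independent.

Visible sizes are the case $S_{itj}=u_{itj}$. The placement rule of [2] is the case $u_{itj}=1$. Bin $\ell$ has capacity $c_\ell\ge1$, and the bins are listed individually in the input.

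**Benchmark.** We compare with the best prophet as described in Section 1.1. For visible sizes this is the offline optimum. Both of our linear programs have nonnegative variables and the form

$$\text{maximize}\ \sum_{i,t,j}v_{itj}x_{itj}\qquad\text{subject to}\quad\sum_jx_{itj}\le p_{it}\quad\forall i,t,$$

with further constraints for each class $j$.

For visible sizes, let $C$ range over the sets of pairs $(i,t)$ that fit together in bin $\ell$. We require

$$x_{itj}=\sum_{\ell\text{ in class }j}\ \sum_{C\ni(i,t)}y_{\ell C},\qquad \sum_Cy_{\ell C}\le1.\tag{V}$$

For hidden sizes that are multiples of $1/D$, number the items in arrival order. Suppose class $j$ has $b$ bins of capacity $c$. Let $W=\{c,c-\frac1D,\dots\}\cap[0,c]$ be the set of possible free capacities. We use variables $x_{itjw}$, fixed to zero when $w<u_{itj}$, and require

$$\begin{gathered}x_{itj}=\sum_wx_{itjw},\qquad \sum_tx_{itjw}\le\mu_{ij}(w),\qquad\mu_{1j}(w)=b\cdot\mathbf 1[w=c],\\ \mu_{i+1,j}(w)=\mu_{ij}(w)-\sum_tx_{itjw}+\sum_{t,w'}x_{itjw'}\Pr[S_{itj}=w'-w].\end{gathered}\tag{H}$$

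**Theorem 1.** *In its respective setting, each of (V) and (H) has optimal value at least the benchmark.*

*Proof.* For (V), let $y_{\ell C}$ be the probability that the offline optimum fills bin $\ell$ with $C$. For (H), let $\mu_{ij}(w)$ be the prophet's expected number of class-$j$ bins with free capacity $w$ before item $i$. Let $x_{itjw}$ be the probability that item $i$ has type $t$ and goes to such a bin. Given the type, this decision is independent of the item's size, which gives the recursion for $\mu$. The other constraints are immediate, and in both cases the objective equals the benchmark. ∎

## 3 The Magician's Problem with Many Wands

### 3.1 Visible Costs

A *configuration* for capacity $c$ is a finite multiset of numbers in $(0,1]$ with sum at most $c$. A *fractional packing* gives each bin a finitely supported distribution over its configurations. Its *profile* maps $s>0$ to the expected total number of elements of size at least $s$. The integral of the profile is the expected total volume.

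**Definition 2 (Visible Magician's Problem).** *Wand $\ell$ has $c_\ell\ge1$ units of mana, and $\sum_\ell c_\ell=k$. Boxes have independent costs $X_i\in[0,1]$ with known, finitely supported distributions. They arrive in an unknown order that is fixed in advance. After seeing $X_i$, the magician may open box $i$ by charging its cost to a single wand. The magician is given a fractional packing whose profile is $\Lambda(s)=\sum_i\Pr[X_i\ge s]$.*

Assume $k\ge3600$, since otherwise Theorem 2 below is vacuous. Put

$$\beta=1-\frac{56}{\sqrt k},\qquad\rho=\frac{\beta}{1+2/\sqrt k}.$$

**Lemma 1 (Slots).** *In polynomial time one can choose one configuration per wand so that the resulting profile $R$ satisfies $R(s)\ge\beta\Lambda(s)+2\sqrt k$ for all $s\in(0,1]$.*

We call the elements of these configurations *slots*. For $\xi\in[0,1]^n$ define

$$N_\xi(s)=|\{i:\xi_i\ge s\}|,\qquad M(\xi)=\sup_{s>0}\big(N_\xi(s)-\beta\Lambda(s)\big),\qquad\phi(\xi)=\big(2\sqrt k-M(\xi)\big)^+.$$

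Taking $s>1$ shows that $M\ge0$. Let $\mathcal P$ be the product distribution in which $\xi_i$ is a sample of $X_i$ with probability $\rho$, and is $0$ otherwise.

**Definition 3 (Slot Magician).** *Draw $\xi$ from the distribution $\pi(\xi)\propto\phi(\xi)\mathcal P(\xi)$. When box $i$ arrives:*

1. *Toss a coin with heads probability $\rho$. Obtain $\xi'$ from $\xi$ by setting coordinate $i$ to $X_i$ on heads and to $0$ on tails.*
2. *Replace $\xi$ by $\xi'$ with probability $\min\{1,\phi(\xi')/\phi(\xi)\}$.*
3. *If the coin showed heads and the replacement was made, open the box. If $X_i>0$, give it the smallest free slot of size at least $X_i$, and charge that slot's wand.*

**Theorem 2 (Slot Magician).** *Step 3 always finds a slot. Conditioned on any value of $X_i$, box $i$ is opened with probability at least $1-60/\sqrt k$. The expected running time is polynomial.*

*Proof.* Lemma 1 and Theorem 2 are proved in Section 5.

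### 3.2 Hidden Costs

**Definition 4 (Hidden Magician's Problem).** *There are $b$ wands, each in a state from a finite set $W$. The magician chooses their initial states. Independently of the past, box $i$ requests state $w$ with probability $x_i(w)$, and requests nothing with the remaining probability. The box can be opened only by a wand in the requested state $w$, which then moves to a random state with law $Q_i(w,\cdot)$. The magician is given a* plan *$\mu_1,\mu_2,\ldots\in\mathbb R_+^W$ of total mass $b$, with*

$$x_i\le\mu_i,\qquad\mu_{i+1}=\mu_i-x_i+x_iQ_i.$$

We use power series in $z=(z_w)_{w\in W}$, and write $[z^\alpha]F$ for a coefficient of $F$. The unit vectors are $e_w$, and $|\alpha|=\sum_w\alpha_w$.

**Definition 5 (Product-Form Magician).** *Form two teams of $\kappa=\lfloor b/2\rfloor$ wands, leaving one wand idle if $b$ is odd. Send each box to at most one team, choosing each with probability $\kappa/b$. For box $i$, put*

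$$\hat\mu_i=\tfrac\kappa b\mu_i,\qquad\hat x=\tfrac\kappa bx_i,\qquad\delta_w=\hat x(w)\big(Q_i(w,\cdot)-e_w\big).$$

*For $y\in\mathbb N_0^W$, list the states by decreasing $y_w$, breaking ties in a fixed way. For $\tau\in[0,1]$ let*

$$\lambda(y,w,\tau)=\hat x+\sum_{w'\text{ listed before }w}\delta_{w'}+\tau\delta_w.$$

*Define*

$$P_i=e^{\hat\mu_i\cdot z}\prod_w(1-z_w)^{-3},$$

$$B_w=\sum_y\ \prod_{w'}\frac{(y_{w'}+1)z_{w'}^{y_{w'}}}{1-z_{w'}}\int_0^1e^{\lambda(y,w,\tau)\cdot z}\,d\tau,\qquad A_w=e^{(\hat\mu_i-\hat x)\cdot z}B_w.$$

*Let $\alpha_w$ be the number of a team's wands in state $w$. Initially, draw $\alpha$ with $|\alpha|=\kappa$ with probability proportional to $[z^\alpha]P_1$. If box $i$ is sent to the team and requests $w$, open it with probability*

$$\frac{[z^\alpha](z_wA_w)}{[z^\alpha]P_i}.\tag{1}$$

**Theorem 3 (Product-Form Magician).** *This strategy is well defined and has the following properties.*

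*(a) Conditioned on its request, each box is opened with probability at least $1-3\sqrt{|W|/b}$.*

*(b) Before box $i$, the states of a team are distributed as follows. First a number $g$ of* spare *wands is drawn, together with their states. Then the other $\kappa-g$ states are drawn independently from $\mu_i/b$. For every integer $r\ge0$,*

$$\Pr\big[g\ge\lceil\sqrt{3|W|b}\,\rceil+r\big]\le e^{-r^2/(2b)}.$$

*Proof.* See Section 6.

## 4 The Online Algorithms

Each algorithm sends item $i$ of type $t$ to class $j$ with probability $x_{itj}/p_{it}$, and discards it with the remaining probability. Suppose that, conditioned on its type and class, every item is placed with probability at least $\gamma$. The expected value is then at least $\gamma\sum v_{itj}x_{itj}$. By Theorem 1, it therefore suffices to bound $\gamma$ for each class.

### 4.1 Visible Sizes

**Definition 6 (Algorithm for Visible Sizes).**

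1. *Compute a solution of (V) within a factor $1-1/\sqrt k$ of optimal.*
2. *Create a slot magician for each class, with one wand per bin and the fractional packing given by $y$.*
3. *When item $i$ arrives, choose its class as above. Show box $i$ to every magician, with cost equal to the item's size for the chosen class and $0$ for the others.*
4. *If the chosen class opens the box, place the item in the bin of its slot. An item of size $0$ may go in any bin of the class.*

**Theorem 4.** *For visible sizes and any order fixed in advance, this algorithm has loss at most $61/\sqrt k$ and runs in expected polynomial time.*

*Proof.* Separation for the dual of (V) is a knapsack problem for each bin. The knapsack FPTAS and the ellipsoid method therefore give a $(1-\delta)$-optimal solution of polynomial support, in time polynomial in the input and $1/\delta$, as for the configuration program in [9].

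The costs seen by one magician are independent. By (V), the function $\sum_i\Pr[X_i\ge s]$ is the profile of its fractional packing. Theorem 2 gives $\gamma\ge1-60/\sqrt k$, and step 1 loses at most another $1/\sqrt k$. ∎

### 4.2 Hidden Sizes

Solve (H), and send item $i$ of type $t$ to the pair $(j,w)$ with probability $x_{itjw}/p_{it}$. Fix a class with $b$ bins of capacity $c$, and drop the index $j$. Let $x_i(w)=\sum_tx_{itw}$. Let $Q_i(w,\cdot)$ be the law of $w-S_{it}$ when $t$ is drawn in proportion to $x_{itw}$.

These data form an instance of Definition 4. The magician sees $w$ but not $t$, so opening a box does not bias the transition. An empty bin can act as a wand in any initial state by ignoring part of its capacity. Theorem 3(a) thus places each item with probability at least

$$1-3\sqrt{\frac{cD+1}{b}}\ \ge\ 1-5c\sqrt{\frac D{bc}}.\tag{2}$$

For large $c$ this wastes too much volume in spare wands. We will use that volume for the items that the magician declines. Much of it becomes available only late, so we also withdraw a small part of the plan from the magician to provide room earlier.

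Assume $c\ge2$, and write $k=bc$ for the capacity of this class. Set

$$L=\sqrt{kD\ln k},\qquad\Delta=4C_1L,\qquad\epsilon=C_2\,\frac{L\ln^2k}{k},$$

where the absolute constants $C_1\ge1$ and $C_2$ are fixed below. We may assume $\epsilon\le1/2$, since otherwise the bound we seek is trivial.

Consider a single *planned bin*, whose free capacity is a Markov chain $V_1=c,V_2,\ldots$ In state $w$ it receives item $i$ with probability $x_i(w)/\mu_i(w)$, and then moves according to $Q_i$. Thus $b\Pr[V_i=w]=\mu_i(w)$.

For integers $0\le h\le\log_2c$, put $a_h(i)=b\Pr[V_i\ge2^h]$. Let $U$ be an independent uniform variable on $[0,1]$. The planned bin is *retired* from the first step $i$ at which

$$V_i\ge2^h\quad\text{and}\quad U\le\Delta/a_h(i)\qquad\text{for some }h.$$

The chain continues unchanged after retirement. Let $\nu_i(w)=b\Pr[V_i=w,\text{ not retired at }i]$. Let $w_i^*$ be the largest point in the support of $\nu_i$, or $0$ if $\nu_i=0$. Note that $w_i^*$ is non-increasing in $i$.

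**Lemma 2 (Retirement).**

*(a) $b\Pr[\text{ever retired}]\le\Delta(1+\ln b)(1+\log_2c)$.*

*(b) If $w_i^*\ge1$, then $b\,\mathbf E[V_i;\text{ retired at }i]\ge\Delta w_i^*/2$.*

*Proof.* (a) Fix $h$, and let $I$ be the last step with $V_I\ge2^h$. Then $a_h(i)=b\Pr[I\ge i]$, so $\Pr[a_h(I)\le a]\le a/b$ for all $a\ge0$. Retirement through $h$ implies $U\le\Delta/a_h(I)$. Its probability is therefore at most

$$\frac1b\int_0^b\min\{1,\Delta/a\}\,da\le\frac{\Delta(1+\ln b)}b.$$

Sum over $h$.

(b) Let $h=\lfloor\log_2w_i^*\rfloor$. With positive probability the bin is unretired and $V_i\ge2^h$, so $a_h(i)>\Delta$. The event $\{V_i\ge2^h,\ U\le\Delta/a_h(i)\}$ has probability $\Delta/b$. On this event the bin is retired and $V_i\ge w_i^*/2$. ∎

**Definition 7 (Algorithm for Hidden Sizes, One Class).**

1. *Add a* parked *copy $\bar w$ of each state $w$. Parked states are never requested, and an idle wand counts as parked. Start a product-form magician whose plan has mass $(1-\epsilon)b$ at $c$ and mass $\epsilon b$ at $\bar c$.*
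2. *Before item $i$, simulate dummy boxes that move plan mass $(1-\epsilon)b\Pr[V_i=w,\text{ first retired at }i]$ from each $w$ to $\bar w$. Each dummy box carries mass at most 1.*
3. *Call a bin* locked *at step $i$ if its wand is in an unparked state $w\le w_i^*$. Its* surplus *is its true free capacity minus $w$. The surplus of an unlocked bin is its true free capacity.*
4. *If item $i$ is sent to state $w$ of this class, discard it with probability $\epsilon$. Otherwise, let its box request $w$ with probability $\nu_i(w)/\mu_i(w)$. If the box is opened, place the item in the bin of the wand used.*
5. *If the item has been neither discarded nor placed, put it in any bin of surplus at least 1, if there is one. This changes no wand state.*

The boxes form an instance of Definition 4. By the Markov property, its plan on unparked states is $(1-\epsilon)\nu_i$ when item $i$ arrives.

Items request only states of locked bins, and an unlocked bin never becomes locked. Step 4 reduces a wand's state and its bin's free capacity by the same amount. Hence surpluses stay nonnegative, and all placements are legal.

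**Theorem 5.** *Suppose that sizes are hidden multiples of $1/D$, the order is known, and the bins within each class have equal capacities. For $k\ge2$ there is an online algorithm with loss $O(\sqrt{D/k}\,\log^{5/2}k)$. If all bin capacities are at most $c$, there is one with loss at most $5c\sqrt{D/k}$.*

*Proof.* The second claim is (2), which also handles classes with $c<2$. For any other class, use Definition 7 and its notation.

Fix $i$. We show that, with probability $1-O(1/k)$, some bin has surplus at least 1 when item $i$ arrives. This event is independent of the item's type and coins, so it gives $\gamma\ge1-\epsilon-O(1/k)$.

For a large enough absolute constant $C_1$, each of the following estimates fails with probability $O(1/k)$.

*Free capacity.* Consider the earlier items that were sent to the class and survived the $\epsilon$-coin, and draw their sizes whether or not they were placed. Their total size is a sum of independent variables in $[0,1]$, with mean $(1-\epsilon)(k-b\,\mathbf E[V_i])\le k$. By Bernstein's inequality, the total true free capacity is at least

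$$\epsilon k+(1-\epsilon)b\,\mathbf E[V_i]-C_1L.\tag{3}$$

*Locked capacity.* There are at most $4cD$ states, so by Theorem 3(b) there are $O(L)$ spare wands. The state of a locked bin lies in $[0,w_i^*]$. Apply Hoeffding's inequality to the non-spare wands of each team. The states of the locked bins then sum to at most

$$(1-\epsilon)b\,\mathbf E[V_i;\text{ not retired at }i]+C_1Lw_i^*.\tag{4}$$

*Bins with positive surplus.* A locked bin whose wand started in state $c$ has surplus zero. So a bin with positive surplus either started outside $\{c,\bar c\}$ or is now unlocked. Bins of the first kind were spare initially, and bins of the second kind are now spare or parked. By Theorem 3(b), Lemma 2(a) and Hoeffding's inequality, their number is at most

$$\epsilon b+\Delta(1+\ln b)(1+\log_2c)+C_1L\ \le\ \epsilon k/2+O(L\ln^2k).\tag{5}$$

Subtracting (4) from (3), the total surplus is at least

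$$\epsilon k+(1-\epsilon)b\,\mathbf E[V_i;\text{ retired at }i]-C_1L(1+w_i^*)\ \ge\ \epsilon k-2C_1L.$$

The last inequality is immediate if $w_i^*<1$. Otherwise it follows from Lemma 2(b), since $\epsilon\le1/2$ and $\Delta=4C_1L$.

For $C_2$ large enough, the total surplus exceeds (5). Hence some bin has surplus greater than 1. ∎

When every bin is large, a direct application of [2] needs no assumption on precision.

**Proposition 1.** *If every bin has capacity at least $c$, loss $1/c+1/\sqrt k$ is achievable for arbitrary hidden sizes and any order fixed in advance.*

*Proof.* We use [2, Theorem 2]. Given independent costs in $[0,1]$ with total mean at most an integer $K$, its magician opens each box with probability $1-1/\sqrt K$. It does so without seeing the cost, and only when at most $K-1$ has been spent.

Solve the volume program of [2], with the capacity $k_j$ of class $j$ as a single constraint. This bounds the benchmark. If the class has $b_j$ bins, take $K=\lfloor k_j-b_j\rfloor+1$ and scale its variables by $K/k_j$. Whenever at most $K-1$ has been spent, some bin has a full unit free. Thus $\gamma\ge(K-\sqrt K)/k_j\ge1-1/c-1/\sqrt k$. ∎

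## 5 Analysis of the Slot Magician

We first construct the slots, and then show that the magician uses them correctly.

**Part 1.** Let $H$ be the least nonnegative integer with $2^H\ge\sqrt k$. For $s\in(0,1]$, let $h(s)$ be the largest $h\in\{0,\dots,H\}$ with $s\le4^{-h}$.

**Lemma 3 (Rounding).** *A fractional packing can be replaced by one configuration per bin so that its profile decreases by at most $12\sqrt k\,2^{h(s)}$ at every $s\in(0,1]$.*

*Proof.* If $f$ is a nonnegative multiple of a profile, then $\lfloor f\rfloor$ is the profile of a multiset of volume at most $\int f$. We use this fact twice.

Call a bin *undecided* if its distribution is not a point mass. We run stages $h=H,\dots,0$, each acting only on the undecided bins. Before stage $h$ there will be at most

$$2^{h+1}\sqrt k+2\le2^{h+2}\sqrt k$$

such bins. This holds initially, because there are at most $k$ bins.

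In a stage $h\ge1$, call an element *small* if its size is at most $4^{-h}$. Let $\mathrm{vol}(s)$ be the expected volume of the elements of size at least $s$, and put $g=2^{-h}\sqrt k$. For integers $q\ge1$ define $s_q=\max\{s:\mathrm{vol}(s)\ge qg\}$ whenever this set is nonempty. There are at most $k/g=2^h\sqrt k$ such points.

Reweight the existing configurations of each bin, preserving the following expected totals:

- the number of elements of size at least $s_q$, for every $q$;
- the number of elements that are not small;
- the volume $v_0$ of the small elements.

Take a vertex of this polytope. Apart from one normalization per bin, it has at most $2^h\sqrt k+2$ equations. Hence at most that many bins retain more than one configuration.

Next we restore the small elements. Let $f$ be their profile before the reweighting. In each configuration whose small elements have volume $v>0$, replace them by the multiset with profile $\lfloor(v/v_0)f\rfloor$. The configuration still fits. The expected total of $v$ is $v_0$, so the new profile of small elements is at least $f$ minus the number of bins in this stage.

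For $s\le4^{-h}$, the stage therefore loses at most $2^{h+2}\sqrt k$.

For $s>4^{-h}$, let $q=\lfloor\mathrm{vol}(s)/g\rfloor$, and put $s_0=\infty$. Then $s_q\ge s$, and the profile at $s_q$ is preserved. The elements with sizes in $[s,s_q)$ had expected volume less than $g$. So the stage loses at most $g/s=2^{-h}\sqrt k/s$.

In stage $0$, give each undecided bin the floor of its own profile. This loses at most $4\sqrt k$ at every $s$.

If $h(s)<H$, then $s>4^{-h(s)-1}$. The total loss at $s$ is thus at most

$$\sum_{h=0}^{h(s)}2^{h+2}\sqrt k+\sum_{h=h(s)+1}^{H}\frac{2^{-h}\sqrt k}{s}\ \le\ 8\sqrt k\,2^{h(s)}+4\sqrt k\,2^{h(s)}.\qquad∎$$

*Proof of Lemma 1.* Define a reserve packing as follows. For $h=0,\dots,H$, with probability $2^{-h-1}$, bin $\ell$ holds $\lfloor c_\ell\rfloor4^h$ elements of size $4^{-h}$. Otherwise it is empty. Since $\sum_\ell\lfloor c_\ell\rfloor\ge k/2$, its profile is at least $\frac k42^{h(s)}$.

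Mix the given packing and the reserve packing with weights $\beta$ and $1-\beta$. The profile of the mixture is at least $\beta\Lambda(s)+14\sqrt k\,2^{h(s)}$. Lemma 3 now gives the claim.

The construction solves $O(\log k)$ linear programs. The rounding introduces no new sizes and does not increase the number of configurations. With multiplicities stored in binary, it takes polynomial time. ∎

**Part 2.** We need the weight $\phi$ to be large on average.

**Lemma 4.** $\mathbf E_{\mathcal P}[\phi]\ge0.96\sqrt k$.

*Proof.* We use symmetrization with an offset, as in [15]. Put $\theta=1/\sqrt k$, and let $\xi,\xi'$ be independent samples from $\mathcal P$. Since $\beta\Lambda=(1+2\theta)\mathbf E[N_{\xi'}]$, Jensen's inequality gives

$$\mathbf E[M]\le\mathbf E\sup_s\Big[(1+\theta)\big(N_\xi(s)-N_{\xi'}(s)\big)-\theta\big(N_\xi(s)+N_{\xi'}(s)\big)\Big].$$

Swap $\xi_i$ and $\xi_i'$ according to independent uniform signs $\sigma_i$. This leaves the joint law unchanged. Separating the terms in $\xi$ from those in $\xi'$ gives

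$$\mathbf E[M]\le2\,\mathbf E\sup_s\sum_i\big((1+\theta)\sigma_i-\theta\big)\mathbf 1[\xi_i\ge s].$$

Condition on $\xi$ and sort its coordinates. The supremum is at most the maximum of a random walk from $0$ whose i.i.d. steps have mean $-\theta$ and variance $(1+\theta)^2$.

Kingman's inequality [14] bounds the expected maximum of such a walk by the variance divided by twice the absolute mean. Hence $\mathbf E[M]\le(1+\theta)^2\sqrt k\le1.04\sqrt k$. Finally, $\phi\ge2\sqrt k-M$. ∎

*Proof of Theorem 2.* The order is fixed in advance, so the proposed value of coordinate $i$ is independent of the current $\xi$. Its law is the marginal $\mathcal P_i$. Suppose $\xi\sim\pi$. For distinct $\xi,\xi'$ that differ only in coordinate $i$, the probability of being at $\xi$ and moving to $\xi'$ is

$$\frac{\mathcal P(\xi)\,\mathcal P_i(\xi_i')\min\{\phi(\xi),\phi(\xi')\}}{\mathbf E_{\mathcal P}[\phi]}.$$

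This is symmetric in $\xi$ and $\xi'$. Therefore $\xi\sim\pi$ before every box.

Changing one coordinate changes $\phi$ by at most 1. Conditioned on $X_i$ and on heads, the replacement is made with probability

$$\frac{\mathbf E_{\mathcal P}[\min\{\phi(\xi),\phi(\xi')\}]}{\mathbf E_{\mathcal P}[\phi]}\ge1-\frac1{0.96\sqrt k}.$$

Since $\rho\ge1-58/\sqrt k$, the box is opened with probability at least $1-60/\sqrt k$.

The costs of the opened boxes are coordinates of the current $\xi$, and $\phi(\xi)>0$. By Lemma 1, at most $R(s)$ of them are at least $s$, for every $s\in(0,1]$.

Suppose that a box finds no slot. Let $s'$ be the size of the largest free slot, or $0$ if none is free. Every slot larger than $s'$ is occupied. Its occupant also has cost larger than $s'$, since otherwise it would have taken a smaller slot. Counting the current box, the costs above $s'$ outnumber the slots above $s'$. This is a contradiction.

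Finally, $\pi$ can be sampled by drawing from $\mathcal P$ and accepting with probability $\phi/(2\sqrt k)$. By Lemma 4, this takes fewer than three trials in expectation. ∎

## 6 Analysis of the Product-Form Magician

We show that (1) is a probability, that it preserves the product form, and that this form has the properties in Theorem 3. The case $\kappa=0$ is trivial, so let $\kappa\ge1$.

**Part 1.** Splitting the wands into two teams ensures $|\hat x|\le1/2$, which the next lemma needs.

**Lemma 5 (Domination).** *Coefficientwise, $0\le z_wA_w\le P_i$.*

*Proof.* The vector $\lambda=\lambda(y,w,\tau)$ is nonnegative and has total mass $|\hat x|$. Moreover, $\lambda_{w'}\ge\hat x(w')$ whenever $y_{w'}<y_w$, because such a state is listed after $w$.

Since $\hat\mu_i\ge\hat x$, all the series have nonnegative coefficients, and it suffices to prove

$$z_wB_w\le F,\qquad\text{where }F=e^{\hat x\cdot z}\prod_{w'}(1-z_{w'})^{-3}.$$

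Fix $\alpha\in\mathbb N_0^W$. Let $T(r)=\sum_{a=0}^r(a+1)=\binom{r+2}2$, with $T(r)=0$ for $r<0$. Let $\Pi_{w'}$ be Poisson with mean $\hat x(w')$. Then $[z^\alpha]F=e^{|\hat x|}\prod_{w'}q_{w'}$, where

$$q_{w'}=\mathbf E[T(\alpha_{w'}-\Pi_{w'})]=\sum_{a\ge0}(a+1)\Pr[a+\Pi_{w'}\le\alpha_{w'}].$$

The increments of $T$ up to $\alpha_{w'}$ are at most $\alpha_{w'}+1$. Hence

$$q_{w'}\ge T(\alpha_{w'})\Big(1-\frac{2\hat x(w')}{\alpha_{w'}+2}\Big).\tag{6}$$

Write $\mathrm{Poi}(\lambda)$ for a vector of independent Poisson variables with means $\lambda$. Then

$$[z^\alpha](z_wB_w)=e^{|\hat x|}\sum_y\int_0^1\prod_{w'}(y_{w'}+1)\,\Pr\big[y+e_w+\mathrm{Poi}(\lambda(y,w,\tau))\le\alpha\big]\,d\tau.\tag{7}$$

By the lower bound on $\lambda$, the integrand is at most

$$J(y)=\mathbf 1[y+e_w\le\alpha]\prod_{w'}(y_{w'}+1)\prod_{w':\,y_{w'}<y_w}\Pr[y_{w'}+\Pi_{w'}\le\alpha_{w'}].$$

Fix $y_w=a$ with $0\le a<\alpha_w$. The sum of $J$ over the other coordinates factorizes. For $w'\ne w$ there are two cases.

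- If $\alpha_{w'}<a$, every contributing $y_{w'}$ is less than $a$. The factor equals $q_{w'}$.
- If $\alpha_{w'}\ge a$, the factor is at most $T(\alpha_{w'})$. By (6), this is at most $q_{w'}\big/\big(1-\frac{2\hat x(w')}{a+2}\big)$.

For $w$ itself, (6) gives $1\le q_w\big/\big(T(\alpha_w)(1-\frac{2\hat x(w)}{a+2})\big)$. Since $|\hat x|\le1/2$,

$$\prod_{w'}\Big(1-\frac{2\hat x(w')}{a+2}\Big)\ge\frac{a+1}{a+2}.$$

Combining these bounds,

$$\sum_yJ(y)\le\frac{\prod_{w'}q_{w'}}{T(\alpha_w)}\sum_{a=0}^{\alpha_w-1}(a+1)\,\frac{a+2}{a+1}=\frac{T(\alpha_w)-1}{T(\alpha_w)}\prod_{w'}q_{w'}.\qquad∎$$

Thus (1) lies in $[0,1]$. It is zero when $\alpha_w=0$, so the magician never needs a wand that it lacks.

**Part 2.** Put $\omega=3|W|$ and $Z_r=[\zeta^r]\,e^{\kappa\zeta}(1-\zeta)^{-\omega}$.

**Lemma 6 (Product Form).** *Before box $i$, a team has count vector $\alpha$, where $|\alpha|=\kappa$, with probability $[z^\alpha]P_i/Z_\kappa$. It grants each request with probability $Z_{\kappa-1}/Z_\kappa$.*

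*Proof.* We use the identity

$$\sum_y\prod_w\frac{(y_w+1)z_w^{y_w}}{1-z_w}=\prod_w(1-z_w)^{-3}.\tag{8}$$

Setting every $z_w=\zeta$ turns both $P_i$ and $A_w$ into $e^{\kappa\zeta}(1-\zeta)^{-\omega}$. So $Z_\kappa$ is the correct normalization. Given the claimed law, the average of (1) is $Z_{\kappa-1}/Z_\kappa$.

The law holds for $i=1$ by construction. For the inductive step, fix $y$. As $w$ runs through its list and $\tau$ through $[0,1]$, the vector $\lambda$ traces a path from $\hat x$ to $\hat xQ_i$. Therefore

$$\sum_w(\delta_w\cdot z)\int_0^1e^{\lambda(y,w,\tau)\cdot z}\,d\tau=e^{\hat xQ_i\cdot z}-e^{\hat x\cdot z}.$$

Together with (8), this gives

$$P_{i+1}-P_i=\sum_w(\delta_w\cdot z)A_w.\tag{9}$$

Opening a box with a wand in state $w$ replaces a factor $z_w$ of $z^\alpha$ by $Q_i(w,\cdot)\cdot z$ in expectation. So one step changes the generating function of the counts by the degree-$\kappa$ part of

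$$\frac1{Z_\kappa}\sum_w\hat x(w)\big(Q_i(w,\cdot)\cdot z-z_w\big)A_w.$$

By (9), the claimed law holds for $i+1$. ∎

**Part 3.** *Proof of Theorem 3.* (a) We may assume $b\ge9|W|$. Let $\gamma=Z_{\kappa-1}/Z_\kappa\le1$. Differentiating the series that defines $Z_r$ gives

$$\kappa Z_\kappa=(2\kappa-1+\omega)Z_{\kappa-1}-\kappa Z_{\kappa-2}.$$

Also, $r!\,Z_r=\mathbf E[(\kappa+\Gamma)^r]$, where $\Gamma$ has the gamma distribution with shape $\omega$ and scale 1. By Cauchy–Schwarz, $\kappa Z_{\kappa-2}/Z_\kappa\ge(\kappa-1)\gamma^2$. Substituting,

$$\kappa(1-\gamma)^2\le(\omega-1)\gamma+\gamma^2\le\omega.$$

A box is therefore opened with probability

$$\frac{2\kappa}b\gamma\ \ge\ 1-\frac1b-\sqrt{\frac{6|W|}{b-1}}\ \ge\ 1-3\sqrt{\frac{|W|}b}.$$

(b) In the degree-$\kappa$ part of $P_i$, let $g$ be the degree contributed by $\prod_w(1-z_w)^{-3}$. The exponential contributes $(\hat\mu_i\cdot z)^{\kappa-g}/(\kappa-g)!$, which describes $\kappa-g$ independent draws from $\mu_i/b$.

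For $0\le a\le\kappa$,

$$\frac{\Pr[g=a+1]}{\Pr[g=a]}=\frac{a+\omega}{a+1}\cdot\frac{\kappa-a}\kappa\le\exp\Big(\frac\omega{a+1}-\frac a\kappa\Big).$$

If $a\ge\sqrt{\omega b}\ge\sqrt{2\omega\kappa}$, this is at most $e^{-a/(2\kappa)}\le e^{-a/b}$. For such $a$ it follows that $\Pr[g=a+r]\le e^{-r^2/(2b)}\Pr[g=a]$. Summing over $a$ proves the tail bound. ∎

**Computation.** The probability (1) can be realized without evaluating its exponentially long sum. First split $\alpha=\alpha'+\alpha''$ at random, with weights $[z^{\alpha'}]F\cdot[z^{\alpha''}]e^{(\hat\mu_i-\hat x)\cdot z}$. This can be done coordinate by coordinate.

Now use $\alpha'$ in place of $\alpha$ in the proof of Lemma 5. Draw $y$ with probability $J(y)/\prod q_{w'}$, and decline with the remaining probability. This is easy because $J$ is a product once $y_w$ is fixed. Finally, draw $\tau$ uniformly, and open the box with probability equal to the integrand of (7) divided by $J(y)$. The number of real operations is polynomial in $b$ and $|W|$.

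## 7 Lower Bounds

All instances have one class. If $N\sim\mathrm{Bin}(r,1/2)$, then

$$\mathbf E|N-q|\ge\sqrt r/4\qquad\text{for every real }q.\tag{10}$$

Indeed, the minimum is at $q=r/2$ by symmetry. For $Y=N-r/2$, Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}\ge\sqrt{r/12}$.

The first bound is known [11], and we include a short proof.

**Proposition 2.** *For any bin capacities of at least 1 and total $k$, some instance with unit sizes forces loss at least $1/(6\sqrt k)$.*

*Proof.* Let $K=\sum_\ell\lfloor c_\ell\rfloor$. First $K$ items of value 1 arrive. Then $K$ items arrive, each of value 2 or 0 with equal probability. If $N$ of them have value 2, the optimum is $K+N$, with mean $3K/2$.

An algorithm that leaves $q$ places for the second group obtains at most $K-q+2\min\{q,N\}=K+N-|N-q|$. Apply (10). ∎

With hidden sizes, this dilemma can be repeated at many load levels, so that bins prepared for one level are useless for the later ones.

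**Theorem 6.** *Let $q,b,d$ be positive integers with $d\le b/4$. Put $c=q+\frac12$ and $D=4(d+1)$. There is an instance with $b$ bins of capacity $c$, a known order, and hidden sizes that are multiples of $1/D$, on which every online algorithm has loss at least*

$$\frac1{2000\,c}\sqrt{\frac db}.$$

*This holds for every admissible choice of reservations, including the rule of [2].*

*Proof.* Let $r=\lfloor b/(4d)\rfloor$ and $a_h=(d+1-h)/D$, so that $\frac14>a_1>\dots>a_d>0$. There are $d$ phases. Phase $h$ consists of:

- $4r$ *probes* of value 3, each of size $a_h$ (*light*) or $\frac12$ with equal probability;
- then $r$ *partners* of size $\frac12-a_h$, each of value 4 or 0 with equal probability.

After the phases come $b$ items of size $\frac12$ and value 4. Last come $qb$ *units*, of size 1 and value 48. Let $N_h$ be the number of valuable partners in phase $h$.

*The prophet.* In phase $h$, place probes in distinct empty bins until $N_h$ of them are light or the probes run out. Add a valuable partner to each light probe. After the phases, put an item of size $\frac12$ in each empty bin, and then $q$ units in every bin. There are enough bins because $4rd\le b$, and every placement is made with a full unit free.

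Let $G_h$ be the number of light probes placed in phase $h$. The expected number of probes placed is $2\mathbf E[G_h]$. The expected value is therefore $(48q+4)b+2\sum_h\mathbf E[G_h]$.

We have $N_h-G_h=Y^+$, where $Y=N_h-\mathrm{Bin}(4r,\frac12)$ has mean $-3r/2$ and variance $5r/4$. Since $Y^+\le(Y+3r/2)^2/(6r)$, we get $\mathbf E[Y^+]\le5/24$. The prophet thus obtains at least

$$(48q+4)b+d\big(r-\tfrac5{12}\big).\tag{11}$$

*An online algorithm.* Call the placement of a non-unit item *risky* if the bin's load plus the item's largest possible size exceeds $\frac12$. Otherwise call it *safe*.

A bin whose non-unit items have total size $s>\frac12$ loses room for $\lceil s-\frac12\rceil\ge2s/3$ units. With probability at least $\frac12$, a risky item takes its largest size. That size exceeds $\frac14$ and leaves the load above $\frac12$. Such outcomes therefore number at most six per lost unit.

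So the expected number of risky placements is at most 12 times the expected number of lost units. Each is worth at most 4. Hence units and risky placements together contribute at most $48qb$ in expectation.

A safe placement in a nonempty bin must put a partner of some phase $h$ on a load of at most $a_h$. That load can only be a single light probe of the same phase. No safe placement can follow it.

Now let $G_h$ count the light probes that the algorithm places in empty bins in phase $h$. It places $2\mathbf E[G_h]$ probes in empty bins in expectation. The safe placements therefore contribute at most

$$4b+\sum_h\mathbf E\big[4\min\{G_h,N_h\}-2G_h\big]=4b+\sum_h\mathbf E\big[2N_h-2|N_h-G_h|\big].$$

The algorithm is online, so $G_h$ is independent of $N_h$. By (10), its expected value is at most

$$(48q+4)b+d\big(r-\tfrac12\sqrt r\big).\tag{12}$$

The difference between (11) and (12) is at least $d\sqrt r/12$. Since $r\ge b/(8d)$, this is at least $\sqrt{bd}/34$. The quantity (11) is at most $48cb$, which proves the theorem. ∎

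**Corollary 1.** *Consider hidden sizes and classes of total capacity at least $k$.*

*(a) If the sizes have a common denominator of at most $D$, the worst-case loss is $\Omega(\min\{1,\sqrt{D/k}\})$. This holds even with a known order and bins of capacity $3/2$.*

*(b) If the sizes are unrestricted and all bins have capacity at least $c$, where $c\le k$, the optimal worst-case loss is $\Theta(1/c+1/\sqrt k)$.*

*Proof.* (a) Take $b=4\lceil k\rceil$ bins of capacity $3/2$. If $D\ge8$, apply Theorem 6 with $d=\min\{\lfloor D/4\rfloor-1,\,b/4\}$. Otherwise apply Proposition 2.

(b) Proposition 1 gives the upper bound. Theorem 6 with $q=\lceil c\rceil$, $b=4\lceil k\rceil$ and $d=b/4$ gives $\Omega(1/c)$. Proposition 2 with one bin of capacity $k$ gives $\Omega(1/\sqrt k)$. ∎

**Proposition 3.** *With hidden sizes and an unknown order, loss $1/11$ is unavoidable for $D=3$ and any number $b$ of unit bins.*

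*Proof.* Let each reservation equal the item's largest size. First $b$ items of size 1 and value 5 arrive. Two groups of $b$ items of value 4 follow, in one of the two possible orders. Items of the first group have size $\frac13$ or 1 with equal probability. Items of the second have size $\frac23$.

An empty bin is worth 6 in expectation if the first group comes first, and 4 otherwise. The benchmarks are thus $6b$ and $5b$. Suppose an algorithm fills an expected fraction $p$ of its bins with items of value 5. It loses at least $p/6$ in one order and $(1-p)/5$ in the other, and the larger of these is at least $1/11$. ∎
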